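\documentclass[letterpaper, 10 pt, draftcls, onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\adm}{\mathcal{A}}
\newcommand{\ind}{\mathcal{I}}

\title{\LARGE \bf On the Connectivity of Unions of Random Graphs\\ with Arbitrarily Dependent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence results for multi-agent systems often require the communication graphs seen in $N$ consecutive rounds to have a connected union. We ask what can be guaranteed about this union when all that is known is that each link among $n$ agents is available with probability at least $p$ in each round. Two problems are solved. First, we show that the worst-case connectivity threshold is $N\sim\log n/h(p)$, where $h$ is the convex minorant of $-\log(1-\sqrt p)$. For $p\le 0.511$ this is about $0.4073\,p^{-1}\log n$, and we find the worst-case expected connection time to within $1.5/p$ rounds for every $n$. Second, we find the worst-case algebraic connectivity. For independent rounds it jumps at the threshold from zero to more than $n^{0.407}$, and from then on it has order $\min\{n,(1-p)^{-N}\}$. If a round may depend on earlier ones, the threshold is the same but the jump disappears, and we determine the growth exponent in that case as well.
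\end{abstract}

\section{Introduction}
Consensus and distributed optimization algorithms can tolerate a communication graph that is disconnected at every instant, provided that the graphs in each window of $N$ rounds have a connected union \cite{jadbabaie03,nedic09}. When links are random, a designer therefore needs to know how large $N$ must be. Hale \cite{hale17} studied this question for Erd\H{o}s-R\'enyi graphs with $n$ nodes and edge probability $p=1-q$. From the first two moments of the Laplacian he obtained a number of rounds after which the expected algebraic connectivity of the union is at least that of a path. This number tends to $\log 3/\log(1/q)$ as $n$ grows. The approach was extended to random subgraphs of a given network in \cite{bjorkman19}.

The two moments used in \cite{hale17} rest on different knowledge. The first, $\E[L]=p(nI-J)$ with $J$ the all-ones matrix, says only that each link is available with probability $p$. The second requires links to be uncorrelated. Interference and node outages affect many links at once, and methods that account for this, such as \cite{jakovetic09}, take the correlations as known. We ask what the first moment guarantees by itself: how many rounds are needed under the least favorable dependence among the links, and how well connected is the union at that time?

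In \cite{hale17} a union is analyzed as a single random graph with edge probability $1-q^N$. For arbitrary dependence this reduction gives
\begin{equation}\label{eq:first}
\P[\text{the union is disconnected}]\le \tfrac n2\,q^N,
\end{equation}
because a disconnected graph misses at least $n-1$ edges (cf.\ \cite{lengler23}). For a single graph \eqref{eq:first} cannot be improved, as one sees by isolating a random node with the stated probability. The matrix Chernoff inequality \cite{ahlswede02,tropp12} does use the division into rounds, but it gives the similar bound $(n-1)q^N$. Both estimates become informative only near $N=\log n/\log(1/q)$.

We show that the true threshold is smaller by a constant factor, and we determine what happens in between. Let $h$ be the convex minorant of $-\log(1-\sqrt p)$, so that $h(p)\approx 2.4554\,p$ for $p\le0.511$. For fixed $p$ and $N\sim c\log n$, the algebraic connectivity that can be guaranteed with high probability is as follows.
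\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & independent rounds & dependent rounds\\ \hline\hline
$c<1/h(p)$ & $0$ & $0$\\ \hline
$1/h(p)<c<1/\log(1/q)$ & $n^{c\log(1/q)+o(1)}$ & $n^{\beta+o(1)}$, where $c=\frac{1-\beta}{h(p)}+\frac{\beta}{\log(1/q)}$\\ \hline
$c>1/\log(1/q)$ & $(1-o(1))n$ & $(1-o(1))n$\\ \hline
\end{tabular}
\end{center}
For independent rounds the exponent starts at $\log(1/q)/h(p)$, which always exceeds $0.407$. Thus, once there are enough rounds to guarantee that the union is connected, its algebraic connectivity is guaranteed to be a power of $n$. Our main result, Theorem~\ref{thm:jump}, is more precise. In the middle range, the worst-case probability that the algebraic connectivity is at most $xq^{-N}$ lies asymptotically between $1-\ee^{-2x}$ and $2x$, and the upper bound is attained when $p=1/2$ and $x\le 1/2$. In this theorem $p$ may tend to zero at any rate, and the rounds need not be identically distributed.

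The closest work on unions with dependent edges is that of Ardickas and Bloznelis \cite{ardickas23} and Bloznelis \cite{bloznelis26}. They find sharp connectivity thresholds for unions of independent, permutation-invariant graphs that have, on average, a bounded number of non-isolated nodes. We assume neither property, and the worst cases turn out to have linearly many non-isolated nodes. The connectivity of a single graph under limited independence is studied in \cite{alon08,day20,lengler23,brody24}. We know of no earlier sharp result for unions under a condition on the marginals alone.

Some of our tools are standard. The threshold is obtained from a drift argument for the number of components, in the spirit of \cite{karp94}, and the matching example is a random intersection graph \cite{karonski99} with a random number of cliques. The jump requires a different argument. We use a product of normalized weights, similar to the likelihood ratios in converse proofs in information theory, to find in any set of nodes one that is unlikely to have few neighbors there. Removing such nodes one at a time leaves a small set, which we treat by constructing an approximate tournament on it.

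Section~\ref{sec:prelim} defines the model and states the two problems. Sections~\ref{sec:conn} and~\ref{sec:alg} solve them, Section~\ref{sec:num} evaluates the resulting formulas, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and Problem Statements}\label{sec:prelim}
\subsection{Graphs and Laplacians}
All graphs are simple and undirected, with node set $V=\{1,\dots,n\}$ and $n\ge2$. We write $e\in G$ if the pair $e$ is an edge of $G$. The Laplacian of $G$ is the symmetric matrix of the quadratic form $\sum_{uv\in G}(f_u-f_v)^2$, and its second smallest eigenvalue $\lambda_2(G)$ is the \emph{algebraic connectivity}. We use the following facts from \cite{fiedler73}. The value $\lambda_2(G)$ is positive exactly when $G$ is connected, and it does not decrease when edges are added. It is at most the minimum degree unless $G$ is complete. Finally, $n-\lambda_2(G)$ is the largest Laplacian eigenvalue of the complement of $G$.

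\subsection{Random Graphs with Dependent Edges}
Let $p\in(0,1)$ and $q=1-p$.

\begin{definition}
The class $\adm(n,p)$ consists of the sequences $G_1,G_2,\dots$ of random graphs on $V$ such that
\[
\P[e\in G_t\mid G_1,\dots,G_{t-1}]\ge p\quad\text{for every pair $e$ and every $t$.}
\]
The subclass $\ind(n,p)$ consists of the sequences in which $G_1,G_2,\dots$ are independent. We write $U_N=G_1\cup\dots\cup G_N$, and $T$ for the first $N$ at which $U_N$ is connected. \hfill$\triangle$
\end{definition}

Neither class restricts the dependence among the edges of one round. A sequence in $\ind(n,p)$ can be \emph{thinned} to have all edge probabilities equal to $p$, by independently keeping each edge $e$ of $G_t$ with probability $p/\P[e\in G_t]$. This does not increase $\lambda_2(U_N)$. The worst case over $\ind(n,p)$ is therefore the worst case over independent graphs with $\E[L]=p(nI-J)$.

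In both classes $\P[e\notin U_N]\le q^N$. Bounding the largest Laplacian eigenvalue of the complement by the trace gives $\E[n-\lambda_2(U_N)]\le n^2q^N$. This proves the last row of the table in the introduction.

We will need the Chernoff-Hoeffding bounds. Let $\KL(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$, and recall that $\KL(a\|p)\ge(p-a)^2/(2p)$ for $a\le p$.

\begin{lemma}\label{lem:chernoff}
Let $Y$ be a sum of $N$ random variables with values in $[0,1]$.

(a) If they are independent, then $\P[Y\le(1-\epsilon)\E Y]\le \exp(-\epsilon^2\E Y/2)$ for $\epsilon\in(0,1)$, and $\P[Y\ge a]\le(\ee\,\E Y/a)^a$ for $a>0$.

(b) If each has conditional mean at least $p$ given the past, then $\P[Y\le aN]\le\exp(-N\,\KL(a\|p))$ for $0\le a\le p$.
\end{lemma}
\emph{Proof:} Part (a) is a standard consequence of \cite[Theorem 1]{hoeffding63}. For (b), successive conditioning gives $\E[\ee^{-\theta Y}]\le(q+p\ee^{-\theta})^N$ for $\theta\ge0$. Apply Markov's inequality and optimize over $\theta$. \hfill$\blacksquare$

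In asymptotic statements $n\to\infty$ and $\ell:=\log n$. Unless $p$ is said to be fixed, both $p$ and $N$ may depend on $n$, subject to $p\le p_0$ for a fixed $p_0<1$. Constants may depend on $p_0$, and all error terms are uniform over the laws of the graphs. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$.

\subsection{Problem Statements}
\begin{problem}\label{prob:conn}
Find the number of rounds needed for $U_N$ to be connected, in the worst case over $\ind(n,p)$ and over $\adm(n,p)$. \hfill$\lozenge$
\end{problem}

\begin{problem}\label{prob:alg}
For $N$ above this number, find how small $\lambda_2(U_N)$ can be in each of the two classes. \hfill$\lozenge$
\end{problem}

\section{Connectivity of Unions}\label{sec:conn}
A clique on a fraction $s$ of the current components has density about $s^2$, and it multiplies the number of components by about $1-s$. This section shows that the slowest way to connect the nodes is to mix such cliques with empty rounds.

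\subsection{The Rate Function}
Let $g(y)=-\log(1-\sqrt y)$ for $y\in[0,1)$.

\begin{lemma}\label{lem:h}
The ratio $g(y)/y$ has a unique minimizer $p_*$ in $(0,1)$. Put $\kappa=g(p_*)/p_*$ and
\[
h(y)=\begin{cases}\kappa y & 0\le y\le p_*\\ g(y) & p_*\le y<1.\end{cases}
\]
Then $h$ is increasing, convex and continuously differentiable, and $h\le g$.
\end{lemma}
\emph{Proof:} Since $g'(s^2)=1/(2s(1-s))$, we have $g''<0$ on $(0,1/4)$ and $g''>0$ on $(1/4,1)$. The function $yg'(y)-g(y)$ has derivative $yg''(y)$, and its limits at $0$ and $1$ are $0$ and $\infty$. It therefore changes sign exactly once, from negative to positive, at some $p_*>1/4$. This function is $y^2$ times the derivative of $g(y)/y$, so $p_*$ is the unique minimizer and $g'(p_*)=\kappa$. The claims about $h$ follow. \hfill$\blacksquare$

Numerically, $p_*\approx0.5117$, $\kappa\approx2.4554$ and $1/\kappa\approx0.40726$. Convexity gives two inequalities that we use repeatedly:
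\begin{gather}
g(y)\ge h(y)\ge h(p)+h'(p)(y-p),\label{eq:tangent}\\
\kappa p\le h(p)\le h'(p_0)\,p\qquad\text{for }p\le p_0.\label{eq:linear}
\end{gather}

\subsection{Counting Components}
Let $k_t$ be the number of components of $U_t$, with $k_0=n$, and let $s_t=1-k_t/k_{t-1}$. If $k_{t-1}\ge2$, take the smallest node of each component of $U_{t-1}$ as its representative, and let $\rho_t$ be the fraction of pairs of representatives that are edges of $G_t$. If $k_{t-1}=1$, put $\rho_t=1$. For a sequence in $\adm(n,p)$, the conditional mean of $\rho_t$ given the past is at least $p$.

\begin{lemma}\label{lem:comp}
For any graphs $G_1,\dots,G_N$ with $k_{N-1}\ge2$,
\[
\sum_{t=1}^N g(s_t^2)=\log\frac n{k_N}\qquad\text{and}\qquad\sum_{t=1}^N\rho_t\le\sum_{t=1}^Ns_t^2+\frac3{2k_N}.
\]
\end{lemma}
\emph{Proof:} The first sum telescopes. For the second, fix $t$ and write $k=k_{t-1}$, $s=s_t$ and $j=k-k_t=sk$. The graph induced by $G_t$ on the $k$ representatives has at least $k-j$ components, and so it has at most $\binom{j+1}2$ edges. Hence
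\[
\rho_t\le\frac{j(j+1)}{k(k-1)}=s^2+\frac{s(1+s)}{k-1}=s^2+\frac{k(1-s^2)}{k-1}\Big(\frac1{k_t}-\frac1{k_{t-1}}\Big).
\]
If $j=0$ the last term vanishes. Otherwise $s\ge1/k$, and $k(1-s^2)/(k-1)\le(k+1)/k\le3/2$. Summing over $t$ completes the proof. \hfill$\blacksquare$

\subsection{Solution to Problem~\ref{prob:conn}}
The following i.i.d.\ sequence is asymptotically the worst.

\begin{definition}\label{def:burst}
Let $s=\sqrt{\max\{p,p_*\}}$ and $\alpha=p/s^2$. In the \emph{burst sequence}, each round is independently active with probability $\alpha$. In an active round each node is independently awake with probability $s$, and $G_t$ is the clique on the awake nodes. In an inactive round no node is awake and $G_t$ is empty. \hfill$\triangle$
\end{definition}

Each edge has probability $\alpha s^2=p$. With $\nu=-\log(1-s)$ we have $\alpha\nu=h(p)$.

\begin{theorem}\label{thm:conn} \emph{(Solution to Problem~\ref{prob:conn})}
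Let $n\ge2$ and $p\in(0,1)$, and let $H_n=\sum_{i=1}^n1/i$. Then
\begin{equation}\label{eq:ET}
\frac{H_n}{h(p)}\le\sup_{\ind(n,p)}\E[T]\le\sup_{\adm(n,p)}\E[T]\le\frac{\log n+\frac32h'(p)}{h(p)}.
\end{equation}
Moreover, if $a:=h^{-1}\big(\frac1N\log\frac n2\big)+\frac3{4N}$ is at most $p$, then every sequence in $\adm(n,p)$ satisfies
\begin{equation}\label{eq:tail}
\P[U_N\text{ is disconnected}]\le\exp\big(-N\,\KL(a\|p)\big).
\end{equation}
\end{theorem}
\emph{Proof:} Let $\tau=\min\{T,N\}$. Lemma~\ref{lem:comp} for the first $\tau$ rounds, together with \eqref{eq:tangent}, gives
\[
\sum_{t=1}^\tau\big(h(p)+h'(p)(\rho_t-p)\big)\le\log n+\tfrac32h'(p).
\]
The event $\{\tau\ge t\}$ is determined by $G_1,\dots,G_{t-1}$, so the left side has expectation at least $h(p)\E[\tau]$. Letting $N\to\infty$ proves the upper bound in \eqref{eq:ET}.

If $U_N$ is disconnected, then $k_N\ge2$. By Lemma~\ref{lem:comp} and Jensen's inequality, $h\big(\frac1N\sum_ts_t^2\big)\le\frac1N\log\frac n2$, and hence $\sum_t\rho_t\le aN$. Lemma~\ref{lem:chernoff}(b) now gives \eqref{eq:tail}.

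For the lower bound take the burst sequence. Its union is disconnected until every node has been awake. The number of active rounds that this takes is the maximum of $n$ independent geometric variables, each distributed as the ceiling of an exponential variable of rate $\nu$. Its mean is therefore at least $H_n/\nu$. The waiting times between active rounds are independent of this number and have mean $1/\alpha$. Thus $\E[T]\ge H_n/(\alpha\nu)=H_n/h(p)$. \hfill$\blacksquare$

For $p\le p_*$ the two sides of \eqref{eq:ET} differ by less than $1.5/p$. The threshold is also sharp in probability.

\begin{corollary}\label{cor:threshold}
If $Nh(p)\ge\ell+\ell^{2/3}$, then $U_N$ is connected w.h.p.\ for every sequence in $\adm(n,p)$. If $Nh(p)\le\ell-\ell^{2/3}$, then in the burst sequence w.h.p.\ some node is asleep in all $N$ rounds, and so $U_N$ is disconnected.
\end{corollary}
\emph{Proof:} In the first case $\ell/N\le(1-\frac12\ell^{-1/3})h(p)$, and $Np\ge\ell/h'(p_0)$ by \eqref{eq:linear}. Since $h'\le h'(p_0)$ on $[0,p]$,
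\[
p-a\ge\frac{h(p)\,\ell^{-1/3}}{2h'(p_0)}-\frac3{4N}\ge c\,p\,\ell^{-1/3}
\]
for a constant $c>0$ and large $n$. Hence $N\,\KL(a\|p)\ge\frac12c^2Np\,\ell^{-2/3}\to\infty$.

In the second case let $M$ be the number of active rounds. Then $\nu M$ has mean $Nh(p)$ and variance at most $\nu Nh(p)=O(\ell)$. So w.h.p.\ $\nu M\le\ell-\frac12\ell^{2/3}$. Given $M$, the probability that every node has been awake is at most $\exp(-n\ee^{-\nu M})$, which tends to $0$ on this event. \hfill$\blacksquare$

\section{Algebraic Connectivity of Unions}\label{sec:alg}
Write $d_W(v)$ for the number of neighbors of $v$ in $U_N$ that lie in $W\subseteq V$. Let $X$ be the set of nodes $v$ for which more than $n/4$ of the pairs containing $v$ are missing from $U_N$. We call $C=V\setminus X$ the \emph{core}. With $Q:=q^{-N}$, Markov's inequality gives
\begin{equation}\label{eq:core}
\P[v\in X]\le4/Q\qquad\text{for every }v\in V.
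\end{equation}
We first reduce Problem~\ref{prob:alg} to counting neighbors in the core. We then carry out this count for all nodes outside a small set, and finally for that set.

\subsection{From Degrees to Eigenvalues}
\begin{lemma}\label{lem:spectral}
Suppose that $|X|\le\xi n$ with $0<\xi\le1/8$, and that $d_C(v)\ge d$ for all $v\in X$. Then $\lambda_2(U_N)\ge\min\{n/8,\,(1-4\xi)d\}$.
\end{lemma}
\emph{Proof:} Let $f\in\R^V$ satisfy $\sum_{u\in C}f_u=0$. The sum of $(f_u-f_v)^2$ over all pairs in $C$ equals $|C|\sum_Cf_u^2$. Since $(f_u-f_v)^2\le2f_u^2+2f_v^2$, the missing pairs account for at most $\frac n2\sum_Cf_u^2$ of it. So the edges inside $C$ contribute at least $\frac{3n}8\sum_Cf_u^2$ to the Laplacian form. For an edge from $v\in X$ to $u\in C$ we use
\[
(f_v-f_u)^2\ge(1-4\xi)f_v^2-\frac{f_u^2}{4\xi}.
\]
Each $u\in C$ lies on at most $\xi n$ such edges. The Laplacian form is therefore at least $\frac n8\sum_Cf_u^2+(1-4\xi)d\sum_Xf_v^2$. This holds on a subspace of dimension $n-1$, and the Courant-Fischer theorem gives the claim. \hfill$\blacksquare$

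\subsection{Ordering the Nodes}\label{ss:order}
In this subsection and the next, the graphs are independent, all edge probabilities equal $p$, and
\begin{equation}\label{eq:range}
Nh(p)\ge\ell+\ell^{2/3},\qquad Q=o(n).
\end{equation}
Put $\mu=Np$. By \eqref{eq:linear} and $Q\ge\ee^\mu$, there is a constant $c_0>0$ such that, for large $n$,
\begin{equation}\label{eq:mu}
c_0\ell\le\mu\le\ell\qquad\text{and}\qquad Q\ge n^{c_0}.
\end{equation}

The next lemma plays the role of Lemma~\ref{lem:comp}, with nodes of low degree in place of components.

\begin{lemma}\label{lem:soft}
Let $\eta\in(0,1)$ and $b=\eta^{-1}\log(1/\eta)$. For a graph on $m$ nodes, let $y_v$ be the degree of $v$ divided by $m$, and put
\[
\rho=\frac1m\sum_vy_v,\qquad s=1-\frac1m\sum_v\ee^{-by_v}.
\]
Then $(1-\eta)^2\rho\le s^2+2\eta s$.
\end{lemma}
\emph{Proof:} Let $S=\{v:y_v>\eta\}$, $\sigma=|S|/m$ and $\theta=(\eta m)^{-1}\sum_{v\notin S}y_v$. An ordered pair of adjacent nodes either lies in $S\times S$ or has an entry outside $S$. Therefore
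\begin{equation}\label{eq:count}
\rho\le\sigma^2+2\eta\theta.
\end{equation}
Since $\ee^{-b\eta}=\eta$, concavity gives $1-\ee^{-by}\ge(1-\eta)\min\{y/\eta,1\}$ for $y\ge0$. Averaging over the nodes gives $s\ge(1-\eta)(\sigma+\theta)$. Substituting $\sigma,\theta\le s/(1-\eta)$ in \eqref{eq:count} proves the claim. \hfill$\blacksquare$

Let $\mathcal M$ be the event that no pair is an edge of more than $9\ell$ of the graphs $G_1,\dots,G_N$. By Lemma~\ref{lem:chernoff}(a) and \eqref{eq:mu}, it fails with probability at most $n^2(\ee/9)^{9\ell}\le n^{-7}$. For nonempty $W\subseteq V$, let $\rho_t(W)$ be twice the number of edges of $G_t$ inside $W$, divided by $|W|^2$. With $\epsilon=\ell^{-2/5}$, define the event
\[
\mathcal D(W)=\Big\{\sum_{t=1}^N\rho_t(W)\ge(1-4\epsilon)\mu\Big\}.
\]

\begin{lemma}\label{lem:safe}
For large $n$, every nonempty set $W\subseteq V$ contains a node $v$ such that
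\[
\P\big[\mathcal M\cap\mathcal D(W)\cap\{d_W(v)\le|W|/\ell^3\}\big]\le n^{-1}\exp(-\ell^{2/3}/2).
\]
\end{lemma}
\emph{Proof:} Take $\eta=1/\ell$, so that $b=\ell\log\ell$. In this proof, let $y_{t,v}$ and $s_t$ be the quantities of Lemma~\ref{lem:soft} for the graph induced by $G_t$ on $W$. Define
\[
c_t(v)=\E\Big[\frac{\exp(-by_{t,v})}{1-s_t}\Big].
\]
For each $t$, the average of $c_t(v)$ over $v\in W$ is $1$. By concavity of the logarithm, the average of $\sum_t\log c_t(v)$ is at most $0$. We may therefore fix $v\in W$ with $\prod_tc_t(v)\le1$. Because the rounds are independent, the random variable
\[
Z=\exp\Big(\Lambda-b\sum_ty_{t,v}\Big),\qquad\text{where }\Lambda=-\sum_t\log(1-s_t),
\]
has $\E[Z]=\prod_tc_t(v)\le1$.

We show that $Z$ is large on the event in the statement. On that event $v$ has at most $|W|/\ell^3$ neighbors in $W$, and each is adjacent to it in at most $9\ell$ rounds. Hence $b\sum_ty_{t,v}\le9b/\ell^2=o(1)$. Next, $\sum_ts_t\le\Lambda$, so Lemma~\ref{lem:soft} and $\mathcal D(W)$ give
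\[
\sum_ts_t^2\ge(1-2\eta-4\epsilon)\mu-2\eta\Lambda.
\]
Since $\Lambda=\sum_tg(s_t^2)$, inequality \eqref{eq:tangent} yields
\[
\big(1+2\eta h'(p)\big)\Lambda\ge Nh(p)-h'(p)(2\eta+4\epsilon)\mu.
\]
By \eqref{eq:range} and \eqref{eq:mu}, it follows that $\Lambda\ge\ell+\ell^{2/3}-O(\ell^{3/5})$. Thus $Z\ge n\exp(\ell^{2/3}/2)$ for large $n$, and Markov's inequality completes the proof. \hfill$\blacksquare$

The node in Lemma~\ref{lem:safe} depends on the laws of the graphs but not on their outcomes. This allows the lemma to be iterated.

\begin{lemma}\label{lem:order}
There is a deterministic set $R\subseteq V$ with $|R|\le\ell^4Q$ such that, w.h.p., $d_C(v)\ge\ell Q/2$ for all $v\notin R$.
\end{lemma}
\emph{Proof:} Let $m=\lfloor\ell^4Q\rfloor$. If $m\ge n$, take $R=V$. Otherwise let $W_n=V$. For $i=n,n-1,\dots,m+1$, let $v_i$ be the node that Lemma~\ref{lem:safe} provides for $W_i$, and let $W_{i-1}=W_i\setminus\{v_i\}$. Then $|W_i|=i$, and we take $R=W_m$.

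Since $\epsilon m\to\infty$, there are integers $m=i_0<i_1<\dots<i_K=n$ with $i_{j+1}\le(1+\epsilon)i_j$ and $K=O(\ell^2)$. Let $i$ be one of them. The sum $\sum_t\rho_t(W_i)$ has mean $(1-1/i)\mu\ge(1-\epsilon)\mu$. Lemma~\ref{lem:chernoff}(a) and \eqref{eq:core} give
\[
\P\Big[\sum_t\rho_t(W_i)<(1-2\epsilon)\mu\Big]\le\ee^{-\epsilon^2\mu/4},\qquad
\P\Big[|X\cap W_i|>\frac i{4\ell^3}\Big]\le\frac{16\ell^3}Q.
\]
Both bounds are $o(\ell^{-2})$ by \eqref{eq:mu}. So w.h.p.\ neither event occurs for any of $i_0,\dots,i_K$.

For $i_j\le i\le i_{j+1}$ we have $\rho_t(W_i)\ge(1+\epsilon)^{-2}\rho_t(W_{i_j})$ and $W_i\subseteq W_{i_{j+1}}$. Consequently, w.h.p., for every $i\ge m$ the event $\mathcal D(W_i)$ holds and $|X\cap W_i|\le i/(2\ell^3)$. The event $\mathcal M$ also holds w.h.p. Summing the bound of Lemma~\ref{lem:safe} over $i$ now shows that, w.h.p., $d_{W_i}(v_i)>i/\ell^3$ for all $i>m$. Then $d_C(v_i)\ge i/(2\ell^3)\ge\ell Q/2$. \hfill$\blacksquare$

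\subsection{The Remaining Nodes}\label{ss:rest}
A union bound over $R$ based on \eqref{eq:core} would lose a factor of order $\ell^4$. To obtain the exact constant we compare the histories of different pairs. For pairs $e$ and $f$, let
\[
\Delta(e,f)=\sum_{t=1}^N\P[e\in G_t,\ f\notin G_t].
\]
All edge probabilities are equal, so $\Delta(e,f)$ is half the expected number of rounds containing exactly one of $e$ and $f$. In particular, $\Delta$ is symmetric and satisfies the triangle inequality. Independence of the rounds gives
\begin{equation}\label{eq:both}
\P[e\notin U_N,\ f\notin U_N]=\prod_t\big(q-\P[e\in G_t,\ f\notin G_t]\big)\le Q^{-1}\ee^{-\Delta(e,f)}.
\end{equation}

\begin{lemma}\label{lem:tournament}
Fix $x>0$. Uniformly over nodes $w$ and deterministic sets $R\subseteq V\setminus\{w\}$ with $|R|\le\ell^4Q$,
\[
\P\big[\text{some }v\in R\text{ has }vw\notin U_N\text{ and }d_R(v)\le xQ\big]\le2x+o(1).
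\]
\end{lemma}
\emph{Proof:} Let $r=\sqrt\ell$, and call $u,v\in R$ \emph{close} if $\Delta(uw,vw)\le2r$. Each node is close to itself. We split $R$ into three deterministic parts and bound the contribution of each.

As long as some remaining node $v$ is close to more than $Q/\ell$ remaining nodes, remove all of these nodes, and call them a cluster with center $v$. At most $\ell^5$ clusters are removed. Suppose that $uw\notin U_N$ for some $u$ in the cluster with center $v$. Then either $vw$ is an edge in at most $\mu/2$ rounds, or at least $\mu/2$ rounds contain $vw$ but not $uw$. By Lemma~\ref{lem:chernoff}(a) and \eqref{eq:mu}, the probability that this happens in some cluster is at most
\[
\ell^5\Big(\ee^{-\mu/8}+n\,(4\ee r/\mu)^{\mu/2}\Big)=o(1).
\]

Let $R'$ be the set that remains. For distinct $u,v\in R'$, draw an arrow from $v$ to $u$ if $\Delta(uv,vw)>r$. By the triangle inequality, any two nodes that are not close are joined by at least one arrow. Let $R_1$ be the set of nodes of $R'$ with at most $(x+1/\ell)Q$ outgoing arrows, and let $k=|R_1|$. Each node of $R'$ is close to at most $Q/\ell$ nodes of $R'$, so counting the arrows inside $R_1$ gives
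\[
\tfrac12k(k-Q/\ell)\le k(x+1/\ell)Q.
\]
Thus $k\le(2x+3/\ell)Q$. The probability that $vw\notin U_N$ for some $v\in R_1$ is at most $k/Q\le2x+3/\ell$.

Finally, let $v\in R'\setminus R_1$. If $d_R(v)\le xQ$, then at least $Q/\ell$ of the arrows from $v$ end at nodes $u$ with $uv\notin U_N$. By \eqref{eq:both} and Markov's inequality,
\[
\P[vw\notin U_N,\ d_R(v)\le xQ]\le\frac\ell Q\cdot|R|\,Q^{-1}\ee^{-r}.
\]
The sum of these bounds over $v$ is at most $\ell^9\ee^{-\sqrt\ell}=o(1)$. \hfill$\blacksquare$

\subsection{Solution to Problem~\ref{prob:alg}}
\begin{theorem}\label{thm:jump} \emph{(Solution to Problem~\ref{prob:alg}, independent rounds)}
Let $p\le p_0<1$, and suppose that $Nh(p)\ge\log n+(\log n)^{2/3}$ and $q^{-N}=o(n)$. Then for every fixed $x>0$,
\begin{equation}\label{eq:main}
1-\ee^{-2x}-o(1)\le\sup_{\ind(n,p)}\P\big[\lambda_2(U_N)\le xq^{-N}\big]\le2x+o(1).
\end{equation}
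The lower bound holds for an i.i.d.\ sequence. For $p=1/2$ the supremum tends to $\min\{2x,1\}$. In addition,
\begin{equation}\label{eq:mean}
\big(\tfrac14-o(1)\big)q^{-N}\le\inf_{\ind(n,p)}\E[\lambda_2(U_N)]\le q^{-N}.
\end{equation}
\end{theorem}
\emph{Proof:} We begin with the upper bound in \eqref{eq:main}. After thinning, the assumptions of Sections~\ref{ss:order} and~\ref{ss:rest} hold. Fix $x''>x'>x$, and let $R$ be the set from Lemma~\ref{lem:order}. By that lemma and \eqref{eq:core}, w.h.p.
\[
|X|\le n/\ell,\qquad|X\cap R|\le\ell^5,\qquad d_C(v)\ge\ell Q/2\ \text{ for all }v\notin R.
\]
Suppose that these inequalities hold, that $\lambda_2(U_N)\le xQ$, and that $n$ is large. Since $Q=o(n)$, Lemma~\ref{lem:spectral} with $\xi=1/\ell$ shows that some node $v$ has $d_C(v)<x'Q$. This node lies in $R$ and satisfies
\begin{equation}\label{eq:witness}
d_R(v)\le x''Q\qquad\text{and}\qquad d_V(v)\le x'Q+n/\ell.
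\end{equation}
Let $B$ be the event that some $v\in R$ satisfies \eqref{eq:witness}. For $w\in V$, let $B_w$ be the event in Lemma~\ref{lem:tournament} for $x''$, $w$ and $R\setminus\{w\}$. A node satisfying \eqref{eq:witness} has degree $o(n)$. So whenever $B$ occurs, $B_w$ occurs for $(1-o(1))n$ nodes $w$. Taking expectations,
\[
(1-o(1))\,\P[B]\le\frac1n\sum_w\P[B_w]\le2x''+o(1).
\]
As $x''>x$ was arbitrary, the upper bound follows. Fatou's lemma and $\int_0^{1/2}(1-2x)\,dx=1/4$ then give the lower bound in \eqref{eq:mean}.

The remaining claims follow from one construction. Some pairs are assigned one of their endpoints as an \emph{owner}. In each round every node is awake with probability $p$. An owned pair is an edge exactly when its owner is awake, and all other pairs are always edges.

Let $k=\lfloor xQ\rfloor$, and arrange a set $A$ of $2k+1$ nodes on a circle. Let each $v\in A$ own its pairs with the next $k$ nodes on the circle and with all nodes outside $A$. A node of $A$ that is asleep in all $N$ rounds has degree at most $k<n-1$, and then $\lambda_2(U_N)\le xQ$. If the nodes wake independently, such a node exists with probability $1-(1-1/Q)^{2k+1}\to1-\ee^{-2x}$.

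For $p=1/2$ and $x<1/2$, we can instead give the nodes of $A$ distinct words in $\{0,1\}^N$. Toss one fair coin per round, and let $v\in A$ be asleep in round $t$ when the coin equals the $t^{th}$ letter of its word. The events that the nodes of $A$ sleep throughout are now disjoint, and their total probability is $(2k+1)/Q\to2x$. The case $x\ge1/2$ follows by monotonicity in $x$.

For the upper bound in \eqref{eq:mean}, let every pair be owned by its smaller endpoint, and let the nodes wake independently. Let $F$ be the smallest node that sleeps throughout, with $F=n$ if there is none. Then $\E[F]\le Q$. If $F<n$, node $F$ has degree $F-1<n-1$, so $\lambda_2(U_N)\le F$. The same inequality is trivial if $F=n$. \hfill$\blacksquare$

To describe the jump, let $\gamma(p)=\log(1/q)/h(p)$. On $(0,p_*]$ this function increases, starting from the limit $1/\kappa$. For $p\ge p_*$ we have $h(p)=\log(1/q)+\log(1+\sqrt p)$, so $1/2<\gamma(p)<1$. Hence $1/\kappa\le\gamma(p)\le\gamma_0$ on $(0,p_0]$, for some constant $\gamma_0<1$.

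\begin{corollary}\label{cor:jump}
Suppose that $Nh(p)\ge\ell+\ell^{2/3}$, and let $\omega\to\infty$. Every sequence in $\ind(n,p)$ satisfies $\lambda_2(U_N)\ge\min\{n,q^{-N}\}/\omega$ w.h.p. In particular, w.h.p.
\[
\lambda_2(U_N)\ge n^{\gamma(p)}>n^{0.407}.
\]
\end{corollary}
\emph{Proof:} We may assume $\omega\le\ell$. Let $N'\le N$ be the largest integer with $q^{-N'}\le n/\sqrt\omega$. Either $N'=N$, or $q^{-N'}>qn/\sqrt\omega$ and hence $N'h(p)\ge(1-o(1))\ell/\gamma_0$. In both cases Theorem~\ref{thm:jump} applies to $N'$, and $\min\{n,Q\}/\omega=o(q^{-N'})$. The first claim follows because $\lambda_2(U_N)\ge\lambda_2(U_{N'})$. For the second, take $\omega=\ell$, and note that $n/\ell\ge n^{\gamma_0}$ and $Q\ge n^{\gamma(p)}\exp(\ell^{2/3}/\kappa)$ for large $n$. \hfill$\blacksquare$

Independence of the rounds played no role in Problem~\ref{prob:conn}. The next theorem shows that the jump depends on it.

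\begin{theorem}\label{thm:adaptive} \emph{(Solution to Problem~\ref{prob:alg}, dependent rounds)}
Fix $p,\beta,\delta\in(0,1)$, and let
\[
N_\beta=\Big(\frac{1-\beta}{h(p)}+\frac\beta{\log(1/q)}\Big)\log n.
\]
If $N\ge(1+\delta)N_\beta$, then every sequence in $\adm(n,p)$ has $\lambda_2(U_N)\ge n^\beta/(4\log n)$ w.h.p. If $N\le(1-\delta)N_\beta$, then some sequence in $\adm(n,p)$ has $\lambda_2(U_N)\le2n^\beta$ w.h.p.
\end{theorem}
\emph{Proof:} For the first claim let $S_0=V$. Obtain $S_t$ from $S_{t-1}$ by removing the nodes that have more than $|S_{t-1}|/\ell$ neighbors in $S_{t-1}$ in the graph $G_t$. Stop at the first time $\tau$ with $|S_\tau|\le n^\beta$. For $t\le\tau$ let $\sigma_t=1-|S_t|/|S_{t-1}|$. By \eqref{eq:count}, in which $\theta\le1$, we have $\rho_t(S_{t-1})\le\sigma_t^2+2/\ell$.

Let $N_1=\lceil(1+\delta/2)(1-\beta)\ell/h(p)\rceil$. If $\tau>N_1$, then $\sum_{t\le N_1}g(\sigma_t^2)\le(1-\beta)\ell$, and Jensen's inequality gives
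\[
\frac1{N_1}\sum_{t\le N_1}\rho_t(S_{t-1})\le h^{-1}\Big(\frac{h(p)}{1+\delta/2}\Big)+\frac2\ell.
\]
The right side tends to a limit smaller than $p$. Each term on the left, taken to be $1$ for $t>\tau$, has conditional mean at least $p(1-n^{-\beta})$. So $\tau\le N_1$ w.h.p.\ by Lemma~\ref{lem:chernoff}(b).

Condition on the first $N_1$ rounds, and suppose that $\tau\le N_1$. For large $n$ at least $(1+\delta)\beta\ell/\log(1/q)$ rounds remain. As in \eqref{eq:core}, each node lies in $X$ with conditional probability at most $4n^{-(1+\delta)\beta}$. By Markov's inequality and a union bound over $O(\ell)$ sets, w.h.p.
\[
X\cap S_\tau=\emptyset\qquad\text{and}\qquad|X\cap S_t|\le\frac{|S_t|}{2\ell}\ \text{ for all }0\le t<\tau.
\]
Every $v\in X$ was then removed at some time $t\le\tau$, and so $d_C(v)\ge|S_{t-1}|/(2\ell)\ge n^\beta/(2\ell)$. Lemma~\ref{lem:spectral} with $\xi=1/(2\ell)$ proves the first claim.

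For the second claim, divide $V$ into $\lfloor n^{1-\beta}\rfloor$ groups with sizes between $n^\beta/2$ and $2n^\beta$. For the first $\lfloor(1-\delta/2)(1-\beta)\ell/h(p)\rfloor$ rounds, use the burst sequence with each group waking as a unit. By Corollary~\ref{cor:threshold} applied to the groups, w.h.p.\ some group sleeps through all of these rounds. Let $A$ be such a group, or an arbitrary group if there is none.

In later rounds, let the nodes of $A$ wake independently with probability $p$. Join $v\in A$ to $V\setminus A$ exactly when $v$ is awake, and include all pairs inside $A$ and inside $V\setminus A$. This sequence lies in $\adm(n,p)$. Let $N_2=\lfloor(1-\delta/2)\beta\ell/\log(1/q)\rfloor$. Since $|A|q^{N_2}\to\infty$, w.h.p.\ some node of $A$ also sleeps through the next $N_2$ rounds. Its degree in the union is then less than $2n^\beta$. For large $n$ the two phases together last at least $N$ rounds, which proves the claim. \hfill$\blacksquare$

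\section{Numerical Results}\label{sec:num}
\subsection{Numerical Results for Problem~\ref{prob:conn}}
Table~\ref{tab:one} evaluates \eqref{eq:ET} for $p=0.01$. For comparison it includes the bound $\E[T]\le\sum_{N\ge0}\min\{1,nq^N/2\}$, which follows from \eqref{eq:first}. Lower bounds are rounded down and upper bounds are rounded up. Each tenfold increase in $n$ adds about $94$ rounds to both sides of \eqref{eq:ET}, and about $229$ rounds to the bound from \eqref{eq:first}.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
$n$ & $10$ & $10^2$ & $10^3$ & $10^4$ & $10^5$\\ \hline\hline
Lower bound in Theorem~\ref{thm:conn} & $119$ & $211$ & $304$ & $398$ & $492$\\ \hline
Upper bound in Theorem~\ref{thm:conn} & $244$ & $338$ & $432$ & $526$ & $619$\\ \hline
Upper bound from \eqref{eq:first} & $261$ & $490$ & $719$ & $948$ & $1177$\\ \hline
\end{tabular}
\caption{Bounds on the worst-case expected connection time for $p=0.01$}
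\label{tab:one}
\end{table}

\subsection{Numerical Results for Problem~\ref{prob:alg}}
Table~\ref{tab:two} gives the two transition points, in units of $\log n$ rounds, and the exponent $\gamma(p)$ of the jump. Unlike those in Table~\ref{tab:one}, these values describe the limit $n\to\infty$. The error terms in the proof of Theorem~\ref{thm:jump} decay too slowly to give estimates for small networks.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$p$ & $0.01$ & $0.1$ & $0.25$ & $0.5$ & $0.9$\\ \hline\hline
$1/h(p)$ & $40.7$ & $4.07$ & $1.63$ & $0.815$ & $0.337$\\ \hline
$1/\log(1/q)$ & $99.5$ & $9.49$ & $3.48$ & $1.44$ & $0.434$\\ \hline
$\gamma(p)$ & $0.409$ & $0.429$ & $0.469$ & $0.565$ & $0.775$\\ \hline
\end{tabular}
\caption{Transition points and jump exponent}
\label{tab:two}
\end{table}

\section{Conclusion}\label{sec:concl}
A lower bound $p$ on the availability of each link guarantees a connected union after about $\log n/h(p)$ rounds, and no smaller constant works for all dependence among the links. For independent rounds, the same number of rounds guarantees algebraic connectivity of order $q^{-N}$, which exceeds $n^{0.407}$. For dependent rounds, the guaranteed exponent instead rises linearly from zero.

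Three questions remain open. For $p\ne1/2$ we have not identified the limit between $1-\ee^{-2x}$ and $2x$ in \eqref{eq:main}. We have also not found the worst-case number of rounds at which $\E[\lambda_2(U_N)]$ first reaches the value for a path, which is the criterion used in \cite{hale17}. Corollary~\ref{cor:jump} gives an upper bound, but for $p<p_*$ rare connected outcomes may meet this criterion earlier. Finally, one may ask what replaces $h$ when the possible links form a given network, as in \cite{bjorkman19}.

\end{document}
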